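\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A projection procedure for semialgebraic convex sets whose number of linear optimization calls does not depend on the accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many calls to a linear optimization oracle are needed to project onto a compact convex set $C\subset\R^n$, which is the inner task of the Newton conditional gradient method. Only oracle calls are counted, and arithmetic is exact. For semialgebraic $C$, we give a deterministic procedure that computes any $T$ projections, to arbitrary positive tolerances, with $(n+1)T$ calls plus an overhead depending only on $C$. If we know a bound $s$ on the description size of $C$ and a lower bound $\omega$ on the measure of each algebraic piece of its support function, then the projections can be found exactly, with overhead $s^{O(1)}\omega^{-1}\log(2/\omega)$. For polytopes having a mixed-binary formulation of size $m$ with arbitrary real data, the projections are exact and the overhead is $O(nm^2(m+n))$, regardless of bit length and conditioning. Among deterministic procedures, the order $m^3$ is optimal in every fixed dimension $n\ge2$, and the dependence on $\omega$ is optimal up to the logarithm. As a consequence, near a nonsingular solution of a smooth system on a semialgebraic convex set, a feasible Newton method converges quadratically with $n+1$ calls per iteration and finitely many additional calls.
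\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; conditional gradient method; exact projection; oracle complexity; semialgebraic sets.

\section{Introduction}\label{sec:int}
Our starting point is the constrained nonlinear system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
in which $C\subset\R^n$ is a nonempty compact convex set, accessed through a linear optimization (LO) oracle, and $F$ is a continuously differentiable map from a neighborhood of $C$ to $\R^n$. Gon\c calves and Melo \cite{GM} solve \eqref{eq:p} by alternating a Newton step, which produces a point $y$, with conditional gradient (CondG) iterations \cite{FW}, which run until they find a point $z$ such that
\begin{equation}\label{eq:gap}
z\in C,\qquad \ip{y-z}{x-z}\le\varepsilon\quad\forall x\in C.
\end{equation}
We call such a point an \emph{$\varepsilon$-projection} of $y$ onto $C$. For $\varepsilon=0$ it is the Euclidean projection. The analysis in \cite{GM} recovers the full order of Newton's method when $\varepsilon=0$, and \cite[Remark~1]{GM} notes that this may be a severe test for the inner loop. This raises the question of what the accuracy of a projection really costs in LO calls.

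The bounds known to us for curved sets grow as $\varepsilon\to0$. The CondG method uses $O(1/\varepsilon)$ calls \cite{Jaggi}, and cutting-plane methods use $n^{O(1)}\log(1/\varepsilon)$ calls \cite{GLS,PDL}. For further combinations of Newton and CondG steps, see \cite{CP,GO,LCT,TT}. For superlinear, but not finite, convergence with subgradient or higher-order oracles under growth conditions, see \cite{CD,GU}. Exact methods are available for polytopes. However, Wolfe's method \cite{Wolfe} can take exponentially many steps \cite{DHR}, and the polynomial bounds in the oracle model involve a bit length \cite{GLS,Jiang} or a condition number \cite{DVZ}. In the opposite direction, one projection suffices for linear optimization to any prescribed accuracy \cite{Woodstock}.

We show that on semialgebraic sets the number of calls need not depend on the accuracy. We describe a deterministic procedure that serves any $T$ requests $(y,\varepsilon)$ with at most $(n+1)T$ calls plus an \emph{overhead} independent of $T$, of the points and of the tolerances. The overhead is bounded as follows.
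\begin{itemize}
\item It is finite for every semialgebraic set, and even for every set definable with the real exponential function, with no prior information on the set. All $\varepsilon>0$ are allowed, and a variant allows $\varepsilon=0$ if all extreme points of $C$ are exposed (Theorem~\ref{th:tame}).
\item It is $s^{O(1)}\omega^{-1}\log(2/\omega)$, with exact projections, if $C$ is known to have a semialgebraic description of size $s$, and each algebraic piece of its support function is known to cover at least a fraction $\omega$ of the directions (Theorem~\ref{th:semi}).
\item It is $O(nm^2(m+n))$, with exact projections, if $C$ is a polytope having a mixed-binary formulation of size $m$ with arbitrary real data. For $\varepsilon>0$, a polynomial bound independent of the data also holds for sums of linear images of spectraplexes of known size (Corollaries~\ref{cor:poly} and \ref{cor:spec}).
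\end{itemize}
We complement these results with lower bounds for a single exact projection by a deterministic procedure. They show that $m^3$ is the right order in fixed dimension $n\ge2$, and that $\omega^{-1}$ is right up to the logarithm. They also show that no bound independent of the data exists for a disc cut by a half-plane, and that finite termination fails for sets with analytic boundary.

All these statements concern oracle calls in exact real arithmetic. The work between calls is unrestricted, and we do not claim that the procedure is practical. A strongly polynomial implementation, even for simplices, would give a strongly polynomial algorithm for linear programming \cite{DHR}.

The procedure predicts the support function of $C$, projects onto the predicted set, and asks the oracle only to verify the result. Learning from failed verifications by majority vote comes from \cite{Hegedus,Littlestone}. Halving arguments for algebraic data appear in \cite{Grigoriev,Koiran}, and the use of sign patterns to bound the VC dimension appears in \cite{GJ}. In contrast with geometric probing \cite{DEY}, we need not visit all the vertices of a polytope.

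Section~\ref{sec:pre} collects the tools. Section~\ref{sec:method} presents the procedure and the resulting Newton method, and analyzes both under one general condition. Section~\ref{sec:classes} verifies this condition for the classes above, and Section~\ref{sec:lower} contains the lower bounds.

\vspace{2mm}
\noindent{\bf Notations and basic assumptions:}
A \emph{body} is a nonempty compact convex subset of $\R^n$, possibly with empty interior. For a body $K$, we write $\sigma_K(u)=\max_{x\in K}\ip ux$ for its support function and $\Pi_K$ for the Euclidean projection onto it. We put $\sigma=\sigma_C$. A call at $u\in\R^n$ returns a maximizer of $\ip u\cdot$ over $C$, with ties broken arbitrarily, and thus reveals $\sigma(u)$. A point $v\in K$ is \emph{exposed} by $u$ if it is the only maximizer of $\ip u\cdot$ over $K$. The standard Gaussian measure on $\R^n$ is $\mu$, and $B(x,r)$ is an open ball. Constants in $O(\cdot)$ are absolute in all our results.

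\section{Preliminary results}\label{sec:pre}
We begin with two properties of $\varepsilon$-projections.

\begin{lemma}\label{lem:proj}
Let $K$ be a body, $y\in\R^n$ and $\varepsilon\ge0$.
\begin{itemize}
\item[a)] Every $\varepsilon$-projection $z$ of $y$ onto $K$ satisfies $\|z-\Pi_K(y)\|\le\sqrt\varepsilon$.
\item[b)] Suppose that $\varepsilon>0$ or that all extreme points of $K$ are exposed. Then some $\varepsilon$-projection $z$ is a convex combination of $r$ exposed points of $K$, where $r\le n+1$, and $r\le n$ if $z\ne y$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\bar z=\Pi_K(y)$. Item (a) follows by adding $\ip{y-z}{\bar z-z}\le\varepsilon$ and $\ip{y-\bar z}{z-\bar z}\le0$.

(b) By Straszewicz's theorem \cite[Theorem~18.6]{Rock}, every extreme point is a limit of exposed points. Hence the convex hull of the exposed points is dense in $K$ and contains its interior. If $y$ is interior to $K$, take $z=y$ and apply Carath\'eodory's theorem. Otherwise $\bar z$ lies in a supporting hyperplane, so it is a convex combination of at most $n$ extreme points. If these are exposed, take $z=\bar z$. If $\varepsilon>0$, replace them by nearby exposed points. This gives an $\varepsilon$-projection because $z\mapsto\sigma_K(y-z)-\ip{y-z}{z}$ is continuous and vanishes at $\bar z$.
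\end{proof}

The next proposition lists the known results that we use.

\begin{proposition}\label{pr:tools}
The following statements hold:
\begin{itemize}
\item[a)] {\rm\cite{PR}} For $k$ real polynomials of degree at most $d$ in $p$ variables, the sets on which their sign vector is constant have at most $(O(kd))^p$ connected components in total.
\item[b)] {\rm\cite{BPR}} Let $\Psi$ be a prenex formula over the ordered field $\R$ with at most two blocks of quantifiers. Suppose that its number of variables, its number of polynomials and their degrees are at most $\nu$, where $\nu\ge2$. Then $\Psi$ is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $2^{\nu^{O(1)}}$.
\item[c)] {\rm\cite{Heintz}} If $W\subset\mathbb C^p$ is an irreducible variety and a polynomial $P$ of degree at most $\Delta$ does not vanish identically on $W$, then the irreducible components of $W\cap\{P=0\}$ have dimension $\dim W-1$, and their degrees add up to at most $\Delta\deg W$.
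\item[d)] {\rm\cite{HW}, \cite[Section~10.2]{Mat}} For a family of measurable subsets of $\R^n$ with VC dimension at most $v\ge1$, and for $\omega\in(0,1]$, some set of $O(v\,\omega^{-1}\log(2/\omega))$ points meets every member of $\mu$-measure at least $\omega$.
\end{itemize}
\end{proposition}

Items (a) and (b) give the following count at once.

\begin{corollary}\label{cor:count}
Let $\Psi(a,\xi)$ be as in Proposition~\ref{pr:tools}(b), and fix $\xi_1,\dots,\xi_l$. As $a$ varies, the vector of truth values of $\Psi(a,\xi_1),\dots,\Psi(a,\xi_l)$ takes at most $(2l)^{\nu^{O(1)}}$ values.
\end{corollary}

We now define the geometric quantity that appears in our general bound.

\begin{definition}\label{def:piece}
Let $K$ be a semialgebraic body. An irreducible polynomial $R\in\R[u,t]$ is a \emph{piece} of $K$ if the set $\{u: R(u,\sigma_K(u))=0\}$ has positive $\mu$-measure. Proportional polynomials are identified. The least of these measures, over all pieces, is denoted by $\omega(K)$.
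\end{definition}

For example, an ellipsoid has one piece and $\omega(K)=1$. The pieces of a polytope correspond to its vertices.

\begin{lemma}\label{lem:piece}
Let $K$ be a semialgebraic body.
\begin{itemize}
\item[a)] If an irreducible polynomial $R$ and a polynomial $S$ both vanish at $(u,\sigma_K(u))$ for all $u$ in a set of positive measure, then $R$ has positive degree in $t$ and divides $S$.
\item[b)] There are finitely many pieces, so $\omega(K)>0$. Their product $R_K$ vanishes on the graph of $\sigma_K$ and divides every polynomial that does so.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A nonzero polynomial in $u$ vanishes only on a null set, so $R$ involves $t$. If $R$ does not divide $S$, then they are coprime in $\R(u)[t]$ by Gauss's lemma. Clearing denominators in a B\'ezout identity gives a nonzero polynomial in $u$ that vanishes on a set of positive measure, which is impossible.

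(b) The graph is semialgebraic and has empty interior, so some polynomial $S\ne0$ vanishes on it. By (a), each piece divides every such $S$. The irreducible factors of $S$ that are not pieces account only for a null set of points $u$. Hence $R_K(u,\sigma_K(u))=0$ almost everywhere, and by continuity everywhere.
\end{proof}

\section{The method and its convergence analysis}\label{sec:method}
In this section, we replace the inner loop of \cite{GM} by a predict-and-verify (PV) procedure and count its oracle calls.

\subsection{The Newton-PV method}

\begin{definition}
A \emph{predictor} is a deterministic rule that holds a function $h:\R^n\to[-\infty,\infty]$. A \emph{counterexample} is a pair $(u,\sigma(u))$ with $\sigma(u)\ne h(u)$. The predictor changes $h$ only when it receives a counterexample. It may call the oracle itself at such times and at the start. It is \emph{exposed} if, whenever $h=\sigma_K$ for a body $K$, all extreme points of $K$ are exposed.
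\end{definition}

A tolerance $\varepsilon$ is \emph{admissible} if $\varepsilon>0$, or if $\varepsilon=0$ and the predictor is exposed. The predictor keeps its state from one run of the procedure to the next.

\medskip\hrule\medskip
\noindent{\bf Newton-PV method}
\medskip\hrule
\begin{description}
\item[Step 0.] Choose $x_0\in C$, $\lambda\in[0,1)$ and a predictor, which must be exposed if $\lambda=0$. Put $k=0$.
\item[Step 1.] {\bf Stop} if $F(x_k)=0$. Otherwise put $y_k=x_k-F'(x_k)^{-1}F(x_k)$ and $\eta_k=\|y_k-x_k\|$.
\item[Step 2.] Put $x_{k+1}=\mbox{PV}(y_k,\min\{\lambda^2\eta_k^2,\eta_k^4\})$, increase $k$ by one and return to Step~1.
\end{description}
\noindent{\bf PV procedure} $z=\mbox{PV}(y,\varepsilon)$
\begin{description}
\item[P1.] If $h$ is not the support function of a body, find a counterexample with at most three calls, pass it to the predictor and repeat P1. Otherwise let $K$ be the body with $h=\sigma_K$.
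\item[P2.] Choose an $\varepsilon$-projection $z\in\conv\{v_1,\dots,v_r\}$ of $y$ onto $K$ as in Lemma~\ref{lem:proj}(b), and directions $u_i$ that expose the points $v_i$ in $K$. Call the oracle at $u_1,\dots,u_r$ and, if $z\ne y$, at $u_0=y-z$.
\item[P3.] If the answers at $u_1,\dots,u_r$ are $v_1,\dots,v_r$, and either $z=y$ or $\sigma(u_0)=h(u_0)$, then {\bf return} $z$. Otherwise find a counterexample with at most one more call, pass it to the predictor and go to P1.
\end{description}
\hrule\medskip

Let us explain how the counterexamples are found. The support functions of bodies are exactly the finite sublinear functions. So if the test in P1 fails, then either some $h(u)$ is infinite, or $h(\alpha u+\alpha'u')>\alpha h(u)+\alpha'h(u')$ for some $u,u'$ and $\alpha,\alpha'\ge0$. Since $\sigma$ is finite and sublinear, it differs from $h$ at one of the directions involved.

Suppose next that the test in P3 fails, although $\sigma=h$ at all the directions used in P2. Then the answer $v$ at some $u_i$, $i\ge1$, satisfies $v\ne v_i$ and $\ip{u_i}{v}=h(u_i)$. As $u_i$ exposes $v_i$, we have $v\notin K$. Any $u$ that strictly separates $v$ from $K$ satisfies $\sigma(u)\ge\ip uv>h(u)$, so one call at $u$ gives a counterexample.

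\subsection{Oracle complexity and convergence of the Newton-PV method}
The following condition allows us to treat all classes of sets together.
\begin{itemize}
\item[{\bf A1.}] For the set $C$, and however the counterexamples are chosen, the predictor receives at most $M$ of them and makes at most $E$ calls of its own.
\end{itemize}

\begin{theorem}\label{th:main}
Assume that {\bf A1} holds. For any $T$ requests $(y,\varepsilon)$ with admissible tolerances, possibly chosen adaptively, the PV procedure returns $\varepsilon$-projections onto $C$, each a convex combination of at most $n+1$ oracle answers. The total number of calls is at most
\begin{equation}\label{eq:count}
(n+1)T+(n+2)M+E.
\end{equation}
\end{theorem}
\begin{proof}
When $z$ is returned, the points $v_i$ are oracle answers, so $z\in C$. If $z=y$, then \eqref{eq:gap} is trivial. Otherwise $\sigma(y-z)=\sigma_K(y-z)\le\ip{y-z}{z}+\varepsilon$, which is \eqref{eq:gap}. By Lemma~\ref{lem:proj}(b), step P2 uses at most $n+1$ calls. Thus a pass that returns a point costs at most $n+1$ calls. Any other pass costs at most $\max\{3,n+2\}=n+2$ calls and delivers a counterexample.
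\end{proof}

For problem \eqref{eq:p}, we need only the usual estimate for the Newton step.
\begin{itemize}
\item[{\bf A2.}] There are a solution $x_*$ of \eqref{eq:p} and constants $c,\bar r>0$ and $q\in(0,1]$ such that, for all $x\in C\cap B(x_*,\bar r)$, the matrix $F'(x)$ is invertible and
$\|x-F'(x)^{-1}F(x)-x_*\|\le c\|x-x_*\|^{1+q}$.
\end{itemize}
If $F'(x_*)$ is nonsingular, the majorant estimates of \cite{GM} give {\bf A2} with explicit constants, under a H\"older-like condition with exponent $q$ and under Smale's condition with $q=1$.

\begin{theorem}\label{th:newton}
Assume that {\bf A1} and {\bf A2} hold, that $(1+\lambda)c\bar r^{\,q}+\lambda<1$, and that $x_0\in C\cap B(x_*,\bar r)$. Then the iterates of the Newton-PV method stay in $C\cap B(x_*,\bar r)$, converge to $x_*$ or stop there, and satisfy
\[
\|x_{k+1}-x_*\|\le c\|x_k-x_*\|^{1+q}+4\|x_k-x_*\|^2 .
\]
The first $k$ iterations use at most $(n+1)k+(n+2)M+E$ calls.
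\end{theorem}
\begin{proof}
Suppose that $x_k\in C$ and $e_k:=\|x_k-x_*\|<\bar r$. If $F(x_k)=0$, then {\bf A2} forces $e_k=0$. Otherwise, Lemma~\ref{lem:proj}(a), the nonexpansiveness of $\Pi_C$ and {\bf A2} give
\[
e_{k+1}\le ce_k^{1+q}+\min\{\lambda\eta_k,\eta_k^2\},\qquad \eta_k\le e_k+ce_k^{1+q}\le2e_k .
\]
The first term of the minimum yields $e_{k+1}\le((1+\lambda)c\bar r^{\,q}+\lambda)e_k$, which proves the inclusion and the convergence by induction. The second term yields the stated estimate. The count is \eqref{eq:count}.
\end{proof}

\section{Complexity results under definability, semialgebraic and largest-root conditions}\label{sec:classes}
We now construct three predictors satisfying {\bf A1}. The first needs no information on $C$. The other two give explicit values of $M$ and $E$.

Fix an o-minimal expansion of the real field in a countable language; see \cite{vdD}. Examples are the real field itself, whose definable sets are the semialgebraic sets, and the real exponential field \cite{Wilkie}. The word \emph{definable} allows arbitrary real parameters, and \emph{$A$-definable} allows only parameters in $A$. The next lemma is related to the description of definable functions in dense pairs \cite{vdDpairs}.

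\begin{lemma}\label{lem:def}
A continuous definable function $f:\R^n\to\R$ is $f(\mathbb Q^n)$-definable.
\end{lemma}
\begin{proof}
We remove the other parameters one at a time. So let $f=g(b,\cdot)$, where $b\in\R$, the function $g:\R\times\R^n\to\R$ is $A$-definable, and $A\supset f(\mathbb Q^n)$. We must show that $f$ is $A$-definable, and we may assume that $b$ is not. The boundary of an $A$-definable subset of $\R$ consists of finitely many $A$-definable points. Hence any such set containing $b$ has nonempty interior.

Let $Y$ be the $A$-definable set of all $(u,t)$ such that $\{b':g(b',u)=t\}$ has nonempty interior. By the monotonicity theorem, the fiber of $Y$ over each $u$ is finite. For $u\in\mathbb Q^n$, the set $\{b':g(b',u)=f(u)\}$ is $A$-definable and contains $b$, so $(u,f(u))\in Y$.

By cell decomposition, $\R^n$ is a finite union of $A$-definable cells, over each of which $Y$ consists of the graphs of continuous $A$-definable functions $f_1<\dots<f_l$. On an open cell, $f(u)\in\{f_1(u),\dots,f_l(u)\}$ holds for rational $u$, and therefore for all $u$. The cell is connected, so $f$ equals a single $f_j$ on it. The open cells have dense union. Thus $f$ is the unique continuous extension of an $A$-definable function, and it is $A$-definable.
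\end{proof}

\begin{theorem}\label{th:tame}
There is a predictor, depending only on $n$ and on the o-minimal structure with its countable language, that satisfies {\bf A1} for every definable body $C$, with finite $M$ and $E$ depending only on $C$. There is also an exposed predictor that does so for every definable body whose extreme points are all exposed.
\end{theorem}
\begin{proof}
Enumerate $\mathbb Q^n$ as $q_1,q_2,\dots$. Choose parameter-free formulas $\varphi_j(a_1,\dots,a_j,x)$, $j\ge1$, in such a way that every parameter-free formula in $x\in\R^n$ and finitely many of the variables $a_i$ occurs. At stage $j$, the predictor calls the oracle at $q_j$ and forms
\[
K_j=\{x:\varphi_j(\sigma(q_1),\dots,\sigma(q_j),x)\}.
\]
If $K_j$ is a body, it holds $h=\sigma_{K_j}$ until a counterexample arrives, and then moves to stage $j+1$. Otherwise it moves on at once. The exposed version also skips bodies having a nonexposed extreme point.

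Since $C=\{x:\ip ux\le\sigma(u)\ \forall u\}$, Lemma~\ref{lem:def} shows that $K_j=C$ for some $j$. This stage is never left, so {\bf A1} holds with $M=E=j$.
\end{proof}

\begin{remark}
The restriction for $\varepsilon=0$ is necessary if the output must be a convex combination of answers. An oracle can always avoid returning a given nonexposed extreme point, and this point is not a convex combination of other points of $C$.
\end{remark}

With some prior information, we obtain an explicit bound and exact projections onto all semialgebraic bodies. A \emph{description of size $s$} of a set $K\subset\R^n$, where $s\ge\max\{n,2\}$, is a representation
\[
K=\{x:\ \exists w\in\R^s,\ g_1(x,w)\ge0,\dots,g_s(x,w)\ge0\}
\]
by real polynomials of degree at most two, not necessarily concave. Every semialgebraic set has one, since it is the projection of a real algebraic set and degrees can be lowered with new variables. Writing a positive semidefinite matrix as $YY^{T}$ turns a semidefinite representation into a description of polynomially related size. Let $\mathcal S(s,\omega)$ be the class of bodies $K$ that have a description of size $s$ and satisfy $\omega(K)\ge\omega$.

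\begin{theorem}\label{th:semi}
Let $s$ and $\omega\in(0,1]$ be given. There is a predictor that satisfies {\bf A1} for every $C\in\mathcal S(s,\omega)$ with
\[
M\le s^{O(1)},\qquad E\le s^{O(1)}\omega^{-1}\log(2/\omega).
\]
Moreover, for such $C$, the exact projections of any $T$ points can be determined with at most $(n+1)T+s^{O(1)}\omega^{-1}\log(2/\omega)$ calls.
\end{theorem}
\begin{proof}
Let $K_a$ be the set whose description has coefficient vector $a$, which has $O(s^3)$ entries. Let $\Psi(a,u,t)$ be the existential formula ``$\ip ux\ge t$ for some $x\in K_a$''. When $K_a$ is a body, it says that $t\le\sigma_{K_a}(u)$.

We first show that a fixed set of calls determines the pieces. For bodies $K_a$ and $K_b$, the relation $\sigma_{K_a}(u)\ne\sigma_{K_b}(u)$ says that, for some $t$, exactly one of $\Psi(a,u,t)$ and $\Psi(b,u,t)$ holds. This is a formula with two blocks of quantifiers. By Corollary~\ref{cor:count}, the sets $\{\sigma_{K_a}\ne\sigma_{K_b}\}$ can shatter $l$ points only if $2^l\le(2l)^{s^{O(1)}}$, so their VC dimension is at most $s^{O(1)}$. By Proposition~\ref{pr:tools}(d), some set $\mathcal N$ of $s^{O(1)}\omega^{-1}\log(2/\omega)$ directions meets all of these sets that have measure at least $\omega$. The predictor calls the oracle on $\mathcal N$ and forms
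\[
\mathcal H=\{K\in\mathcal S(s,\omega):\ \sigma_K=\sigma\ \mbox{on}\ \mathcal N\},
\]
which contains $C$. For $K\in\mathcal H$, we have $\mu\{\sigma_K\ne\sigma\}<\omega$. Each piece of $K$ or of $C$ covers a set of directions of measure at least $\omega$, so $\sigma_K=\sigma$ on a subset of positive measure. It is therefore a piece of both bodies. Thus $R_K=R_C=:R$ for all $K\in\mathcal H$.

Next we bound the size of $\mathcal H$. Write $C=K_a$, eliminate the quantifiers from $\Psi$ by Proposition~\ref{pr:tools}(b), and substitute this $a$. The truth value of $t\le\sigma(u)$ is not locally constant at any point of the graph of $\sigma$. Hence the product of the resulting nonzero polynomials in $(u,t)$ vanishes on the graph. Lemma~\ref{lem:piece}(b) gives $D:=\deg R\le2^{s^{O(1)}}$.

The polynomial $R$ is a product of distinct irreducible polynomials of positive degree in $t$. So the resultant $G(u)$ of $R$ and $\partial R/\partial t$ with respect to $t$ is a nonzero polynomial of degree at most $2D^2$. Where $G(u)\ne0$, the polynomial $R(u,\cdot)$ has at most $D$ roots, all simple. By the implicit function theorem, two continuous root functions that agree at one point of a connected component of $\{G\ne0\}$ agree on the whole component. By Proposition~\ref{pr:tools}(a), there are at most $2^{s^{O(1)}}$ components. Choose a point $u_j$ in each.

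Since $\{G\ne0\}$ is dense, a body $K\in\mathcal H$ is determined by the values $\sigma_K(u_j)$. These in turn are determined by the truth values of $t\le\sigma_K(u_j)$ at the pairs $(u_j,t)$ with $R(u_j,t)=0$. There are at most $2^{s^{O(1)}}$ such pairs, so Corollary~\ref{cor:count} gives $|\mathcal H|\le2^{s^{O(1)}}$.

The predictor now takes for $h(u)$ a most frequent value of $\sigma_K(u)$ over $K\in\mathcal H$. On a counterexample $(u,\sigma(u))$, it deletes all $K$ with $\sigma_K(u)\ne\sigma(u)$. This keeps $C$ and removes at least half of $\mathcal H$. Hence $M\le s^{O(1)}$.

Finally, given $y$, choose $\varepsilon>0$ such that distinct points of the finite set $\{\Pi_K(y):K\in\mathcal H\}$ are more than $2\sqrt\varepsilon$ apart. By Lemma~\ref{lem:proj}(a), $\Pi_C(y)$ is the only one within $\sqrt\varepsilon$ of $\mbox{PV}(y,\varepsilon)$. The count follows from Theorem~\ref{th:main}.
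\end{proof}

The number $\omega(C)$ can be arbitrarily small, even for triangles. It disappears from the bound when $\sigma$ is the \emph{largest} root of its defining equation.

\begin{theorem}\label{th:root}
Let $P_1,\dots,P_N\in\R[a,u,t]$ be given, with degree at most $\Delta\ge1$ in $a\in\R^p$. Assume that, for some unknown $i_*$ and $a_*\in\R^p$,
\begin{equation}\label{eq:root}
\sigma(u)=\max\{t\in\R:\ P_{i_*}(a_*,u,t)=0\}\qquad\forall u\in\R^n .
\end{equation}
Then a predictor depending only on $P_1,\dots,P_N$ and $\Delta$ satisfies {\bf A1} with $E=0$ and $M\le3\log_2N+3p\log_2(2\Delta)$.
\end{theorem}
\begin{proof}
The predictor keeps a finite list of entries $(i,W)$, where $W\subset\mathbb C^p$ is an irreducible variety. The weight of an entry is $(2\Delta)^{\dim W}\deg W$. The initial list consists of the entries $(i,\mathbb C^p)$, $1\le i\le N$, and has total weight $N(2\Delta)^p$. An entry \emph{accepts} $(u,t)\in\R^{n+1}$ if $P_i(\cdot,u,t)$ vanishes identically on $W$. Let $Z$ be the set of all $(u,t)$ accepted by entries carrying more than half of the total weight, and put
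\[
h(u)=\sup\{t:(u,t)\in Z\}.
\]
We describe the update, and check that the list always contains an entry $(i_*,W)$ with $a_*\in W$.

Suppose that a counterexample has $\sigma(u)>h(u)$. Then the entries that do not accept $(u,\sigma(u))$ carry at least half of the weight. Replace each such entry $(i,W)$ by the entries $(i,W')$, where $W'$ runs over the irreducible components of $W\cap\{P_i(\cdot,u,\sigma(u))=0\}$. By Proposition~\ref{pr:tools}(c), these together have at most half the weight of $(i,W)$. So the total weight is multiplied by at most $3/4$. An entry of the required form remains, because $P_{i_*}(a_*,u,\sigma(u))=0$.

Suppose instead that $\sigma(u)<h(u)$. Choose $t>\sigma(u)$ with $(u,t)\in Z$, and delete all entries that accept $(u,t)$. The total weight is at least halved. By \eqref{eq:root}, $P_{i_*}(a_*,u,t)\ne0$, so the required entry is not deleted.

The total weight is therefore always at least one, and the number of counterexamples is at most $\log_{4/3}(N(2\Delta)^p)$.
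\end{proof}

A \emph{mixed-binary formulation of size $m$} of a polytope $C$ is a representation
\begin{equation}\label{eq:milp}
C=\conv\{Lw+L'\zeta+c:\ w\in\R^d,\ \zeta\in\{0,1\}^m,\ Aw+A'\zeta\le b\},
\end{equation}
where $d\le m$, there are $m$ inequalities, their solution set is bounded, and all data are real. This covers linear extended formulations. It also covers, with polynomial size, all affine images of the matching, cut and traveling salesman polytopes.

\begin{corollary}\label{cor:poly}
There is an exposed predictor, depending only on $n$, with the following property. If $C$ has a mixed-binary formulation of size $m$, then the PV procedure computes any $T$ exact projections onto $C$ with at most $(n+1)T+O(nm^2(m+n))$ calls.
\end{corollary}
\begin{proof}
Assume first that $m$ is known. Collect the data of \eqref{eq:milp} in a vector $a\in\R^p$, where $p=(m+n)(2m+1)$, adding unused entries if $d<m$. For fixed $d$, there are at most $4^m$ pairs $\beta=(S,\zeta)$, where $S$ is a set of $d$ rows and $\zeta\in\{0,1\}^m$. Put
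\begin{gather*}
\delta_\beta(a)=\det A_S,\qquad w_\beta(a)=\operatorname{adj}(A_S)(b-A'\zeta)_S,\\
\pi_\beta(a)=Lw_\beta(a)+\delta_\beta(a)(L'\zeta+c).
\end{gather*}
These are polynomials of degree at most $m+1$. Let $\tau(a)$ be the set of $\beta$ such that $\delta_\beta\ne0$ and $(w_\beta/\delta_\beta,\zeta)$ satisfies the inequalities in \eqref{eq:milp}. A bounded polyhedron is the convex hull of its basic feasible solutions, so $C=\conv\{\pi_\beta/\delta_\beta:\beta\in\tau(a)\}$. Hence \eqref{eq:root} holds for
\[
P_{d,\tau}(a,u,t)=\prod_{\beta\in\tau}\big(\delta_\beta(a)\,t-\ip{u}{\pi_\beta(a)}\big)
\]
with the true $d$ and $a$ and with $\tau=\tau(a)$. The degree in $a$ is at most $\Delta=(m+1)4^m$.

The set $\tau(a)$ is determined by the signs of the $\delta_\beta$ and of the entries of $\delta_\beta(b-A'\zeta)-Aw_\beta$. These are at most $(m+1)4^m$ polynomials of degree at most $m+1$. By Proposition~\ref{pr:tools}(a), only $N=2^{O(mp)}$ pairs $(d,\tau)$ occur. Theorem~\ref{th:root} gives $M=O(mp)=O(m^2(m+n))$.

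We claim that this predictor is exposed. A product vanishes on an irreducible variety only if one factor does, and each factor above is linear in $(u,t)$. So each entry accepts a finite union of linear subspaces of $\R^{n+1}$, and $Z$ is also such a union. If $h=\sigma_K$, then $h$ is finite and none of the subspaces forming $Z$ contains $(0,1)$. Thus $h(u)\in\{\ip u{v_1},\dots,\ip u{v_l}\}$ for all $u$, with fixed distinct vectors $v_j$. Away from the hyperplanes $\ip u{v_i-v_j}=0$, the continuous function $h$ is locally one of these linear functions. The corresponding $v_j$ are gradients of $\sigma_K$ and lie in $K$. Their convex hull has support function $h$ on a dense set, so it equals $K$. Hence $K$ is a polytope, which proves the claim.

If $m$ is unknown, use the predictors for the sizes $1,2,4,\dots$ in turn, moving on when the list becomes empty. Each counterexample multiplies the weight by at most $3/4$, whether or not the size is correct. A formulation can be padded to any larger size, so the first size that is at least $m$ is never left. Summing the bounds changes $M$ by a constant factor. Theorem~\ref{th:main} completes the proof.
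\end{proof}

\begin{corollary}\label{cor:spec}
Let $m$ and $l$ be given. Assume that $C$ is the Minkowski sum of $l$ sets of the form
\[
\{(\operatorname{tr}A_1X,\dots,\operatorname{tr}A_nX):\ X\succeq0,\ \operatorname{tr}X=1\},
\]
each with its own unknown real symmetric $m\times m$ matrices $A_j$. Then any $T$ requests with positive tolerances can be served with at most $(n+1)T+O(l^2n^2m^2\log(2m))$ calls.
\end{corollary}
\begin{proof}
The support function of a summand is the largest eigenvalue of $\sum_ju_jA_j$. So $\sigma(u)$ is the largest eigenvalue of the Kronecker sum $\mathcal A(u)$ of these $l$ matrices. Apply Theorem~\ref{th:root} to $\det(tI-\mathcal A(u))$, with $N=1$, $p\le lnm^2$ and $\Delta=m^l$, and then Theorem~\ref{th:main}.
\end{proof}

This class includes linear images of nuclear norm balls, sums of ellipsoids, and convex hulls of finitely many ellipsoids.

\section{Lower bounds}\label{sec:lower}
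In this section, a \emph{procedure} is any deterministic rule that calls the oracle and outputs a point. It may know the class to which $C$ belongs, and its output need not be a combination of answers. We work in the plane and ask for a single exact projection. Theorems~\ref{th:lowpoly} and \ref{th:lowsemi} use finitely many sets for each bound. By Lemma~\ref{lem:proj}(a), their bounds therefore also hold for all sufficiently small $\varepsilon>0$.

The first proof combines a resisting oracle in the manner of \cite{NY} with the bit extraction device of \cite{BMM}.

\begin{theorem}\label{th:lowpoly}
Any procedure that finds $\Pi_C(0)$ for all polygons $C$ having a mixed-binary formulation of size $m$ needs $\Omega(m^3)$ calls in the worst case. Thus the order $m^3$ in Corollary~\ref{cor:poly} is optimal for each fixed $n\ge2$.
\end{theorem}
\begin{proof}
Let $J=\ell^3-1$ with $\ell\ge2$. Given signs $\epsilon_1,\dots,\epsilon_J\in\{-1,1\}$, put $c_0=0$ and $c_k=c_{k-1}+2\epsilon_k4^{-k}$. Then $|c_l-c_k|<4^{-k}$ for $l\ge k$, and $|c_k|+4^{-k}\le1$. Let $C$ be the convex hull of the points
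\[
v_k^\pm=4^{-k}\big(\pm1,\ \mp c_k-4^{-k}\big),\qquad 0\le k\le J .
\]
If $u_2\le0$, then $\sigma(u)=|u_1|+|u_2|$, and one of the points $v_0^\pm$ is a valid answer. For $u=(\xi,1)$, we have
\[
\sigma(u)=\max_k\varphi_k(\xi),\qquad \varphi_k(\xi)=4^{-k}(|\xi-c_k|-4^{-k}).
\]
If $|\xi-c_k|\ge2\cdot4^{-k}$ and $l>k$, then
\[
\varphi_l(\xi)\le4^{-k-1}(|\xi-c_k|+4^{-k})\le\tfrac38\,4^{-k}|\xi-c_k|\le\varphi_k(\xi).
\]

Fix the signs one call at a time. If the $k$th call is at a positive multiple of $(\xi,1)$, choose $\epsilon_k$ with $\epsilon_k(\xi-c_{k-1})\le0$, so that $|\xi-c_k|\ge2\cdot4^{-k}$. Otherwise choose $\epsilon_k$ freely. In both cases some $v_j^\pm$ with $j\le k$ is a valid answer, whatever the later signs are. Hence $\epsilon_J$ is still free after $J-1$ calls.

Since $\sigma(c_J,1)<0$, the point $z=\Pi_C(0)$ is nonzero, and $\sigma(-z)=-\|z\|^2<0$. So $-z$ is a positive multiple of some $(\xi,1)$ with $|\xi-c_J|<4^{-J}$. The two values of $\epsilon_J$ give disjoint intervals for $\xi$, and thus different projections. At least $J$ calls are needed.

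It remains to give a formulation of size $O(\ell)$. Write $k=k_0+l$, where $k_0=i\ell^2+j\ell$ and $0\le i,j,l<\ell$. Encode each of $i,j,l$, and the sign in $v_k^\pm$, by binary variables that add up to one. Let $(\zeta_\nu)$ be one of these encodings, and let $H_\nu$ be affine expressions in bounded variables introduced earlier. For large $\Lambda$, the inequalities $|w-H_\nu|\le\Lambda(1-\zeta_\nu)$ say exactly that the new variable $w$ equals the selected $H_\nu$. Such a \emph{selection} costs at most $2\ell$ inequalities.

Any real table entry $t_{ij}$ is obtained by one selection over $i$, because each row of the table is a linear function of the encoding of $j$. In this way we obtain $c_{k_0}$ and the integer $\sum_{\nu=1}^{\ell-1}2^\nu(1+\epsilon_{k_0+\nu})/2$. Equating this integer to $\sum_{\nu=1}^{\ell-1}2^\nu b_\nu$, with new binary variables $b_\nu$, forces $\epsilon_{k_0+\nu}=2b_\nu-1$. Now
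\[
c_k=c_{k_0}+4^{-k_0}\sum_{\nu=1}^{l}2(2b_\nu-1)4^{-\nu},
\]
and the sum takes one selection over $l$. Multiplying a variable by $4^{-i\ell^2}$, by $4^{-j\ell}$, by $4^{-l}$ or by the sign takes one selection each. So a bounded number of selections produces both coordinates of $v_k^\pm$.
\end{proof}

We next show that a bound independent of the data cannot hold for all semialgebraic bodies. Write $e(\phi)=(\cos\phi,\sin\phi)$. Recall that a continuous, piecewise smooth, $2\pi$-periodic function $H$ has the form $\sigma_K(e(\phi))$ if and only if $H+H''\ge0$ in the sense of distributions. Where $H$ is differentiable, the only answer at $e(\phi)$ is $H(\phi)e(\phi)+H'(\phi)e'(\phi)$.

\begin{theorem}\label{th:lowsemi}
The following statements hold for procedures that find $\Pi_C(y)$ for every $y\in\R^2$:
\begin{itemize}
\item[a)] No fixed number of calls suffices for all intersections of the unit disc with a half-plane.
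\item[b)] There is an absolute constant $s_0$ such that, for every $\omega\in(0,1/8]$, more than $1/(4\pi\omega)$ calls are needed in the worst case on $\mathcal S(s_0,\omega)$.
\end{itemize}
\end{theorem}
\begin{proof}
All the sets below contain $e(0)$, so a call at $u=0$ is useless. We may assume that calls are made at $e(\phi)$ with $0\le\phi<2\pi$.

(a) Fix $J$. For $\beta\in\mathcal B=\{4^{-j}:1\le j<2^{J+2}\}$, let $C_\beta=\conv\{e(\phi):\beta\le\phi\le2\pi\}$, which is a disc cut by a half-plane. The answer is $e(0)$ if $\phi<\beta/2$, and it is $e(\phi)$ if $\phi>\beta$. The intervals $[\beta/2,\beta]$ are disjoint. So if $k$ values of $\beta$ are consistent with the past, the next call can be answered so that at least $(k-1)/2$ remain. After $J$ calls, at least three remain. For $y=e(\frac12\min\mathcal B)$, the projection onto $C_\beta$ lies on the open chord from $e(0)$ to $e(\beta)$. These chords are disjoint, so $J$ calls do not suffice.

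(b) Put $\delta=2\pi\omega<1$ and $J=\lfloor1/(2\delta)\rfloor$. Let $\beta$ range over $\mathcal B=\{200^{-j}:1\le j<2^{J+2}\}$, and let $\psi$ range over $\{2+2i\delta:0\le i\le J\}\subset[2,3]$. With $\chi(\phi)=1-\cos\phi$, define
\[
g(\phi)=1-\tfrac1{100}\,\chi(\phi-\beta)\,\chi(\phi-\psi)\,\chi(\phi-\psi-\delta).
\]
The product is a trigonometric polynomial of degree three with values in $[0,8]$. By Bernstein's inequality, its second derivative is bounded by $72$. Thus $g>0$ and $g+g''>0$.

Let $H_0$ correspond to $\conv\{e(\phi):0\le\phi\le3\pi/2\}$. It equals $1$ on $[0,3\pi/2]$ and $\max\{\cos\phi,-\sin\phi\}$ on $[3\pi/2,2\pi]$. Define
\[
H=\max\{\cos,g\}\ \mbox{on}\ [0,\beta],\qquad H=g\ \mbox{on}\ [\psi,\psi+\delta],\qquad H=H_0\ \mbox{elsewhere}.
\]
On $[0,\beta/100]$, we have $1-g\ge\beta^2/400>1-\cos\phi$, so $H=\cos$ there. At $\beta$, $\psi$ and $\psi+\delta$, we have $g=1$ and $g'=0$. Hence all four junctions are differentiable, and $H$ defines a body $C_{\beta,\psi}$.

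These bodies belong to one semialgebraic family, with parameters $e(\beta)$, $e(\psi)$ and $e(\psi+\delta)$. So they have descriptions of a common size $s_0$. The homogeneous extension of $g$ is analytic and semialgebraic on the connected set $\R^2\setminus\{0\}$, so it satisfies one irreducible equation $R=0$ identically. By Lemma~\ref{lem:piece}(a), the pieces are $R$, $t^2-\|u\|^2$, $t-u_1$ and $t+u_2$. The first covers directions of measure at least $\delta/(2\pi)=\omega$, and each of the others at least $1/8$. Thus $C_{\beta,\psi}\in\mathcal S(s_0,\omega)$.

Answer a call with $\phi\le1$ as in (a), now using the disjoint intervals $[\beta/100,\beta]$. For a call with $\phi>1$, discard the value of $\psi$, if any, with $\phi\in[\psi,\psi+\delta]$. All remaining bodies then share a valid answer. After $J$ calls, at least one value of $\psi$ and three values of $\beta$ remain.

Take $y=e(\alpha)$ with $\alpha=\frac1{100}\min\mathcal B$. The function $\cos(\phi-\alpha)-H(\phi)$ is positive at $\alpha$, so $y\notin C_{\beta,\psi}$, and the angle of $y-\Pi_{C_{\beta,\psi}}(y)$ maximizes this function. The function is nonpositive outside $[0,\beta]$ and strictly increasing on $[0,\beta/100]$. So this angle lies in $[\beta/100,\beta]$. Different values of $\beta$ therefore give different projections, and at least $J+1>1/(4\pi\omega)$ calls are needed.
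\end{proof}

Bodies with analytic boundary are definable in the o-minimal structure of globally subanalytic sets. The last result therefore shows that the exact part of Theorem~\ref{th:tame} fails without the countability assumption.

\begin{theorem}\label{th:lowan}
Let $y=(3,0)$. For every procedure, there is a planar body $C$ with analytic, positively curved boundary on which it does not stop with output $\Pi_C(y)$.
\end{theorem}
\begin{proof}
In terms of Fourier coefficients, put $\|H\|_*=\sum_k|\hat H_k|\exp|k|$. If $\|H-1\|_*\le1/4$, then $H$ is analytic and $H+H''\ge1/2$. It defines a body of the required kind that contains $0$ but not $y$. The angle $\phi$ of $y-\Pi_C(y)$ satisfies
\begin{equation}\label{eq:crit}
H'(\phi)=\ip{y}{e'(\phi)}.
\end{equation}

Start with $H=1$, and answer any call at $u=0$ by the origin. If the $j$th call is at a new angle, add to $H$ a trigonometric polynomial of norm at most $2^{-j}/8$ that vanishes, with its derivative, at all earlier angles. By Hermite interpolation, we can choose it so that \eqref{eq:crit} fails at the new angle. Then answer according to $H$. Earlier answers remain valid. If the procedure never stops, the limit of these functions gives the required body.

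Suppose that it stops with output $z$, and that $z$ is correct for the current body. The angle $\phi$ of $y-z$ satisfies \eqref{eq:crit}, so it has not been called. Add a trigonometric polynomial of norm at most $1/8$ that vanishes, with its derivative, at all called angles, but does not vanish at $\phi$. The answers are unchanged, while now $H(\phi)\ne\ip{e(\phi)}{z}$. So $z$ is not the projection onto the new body.
\end{proof}

\begin{remark}
The term $(n+1)T$ is optimal up to a constant factor for exact projections returned as convex combinations of answers. Let $C$ be the convex hull of the curve $(t,\dots,t^n)$, $t\in[0,1]$, with an oracle that returns points of the curve. Let $y$ be the average of the points with distinct parameters $t_1,\dots,t_{\lfloor n/2\rfloor}$. The polynomial $\prod_i(t-t_i)^2$ shows that a representation of $y$ can use only these points of the curve, and by affine independence it uses all of them. Hence $T$ such requests with disjoint parameters need $\lfloor n/2\rfloor T$ calls.
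\end{remark}

\section*{Conclusion}
We have shown that, on a semialgebraic body, a projection to any positive tolerance costs $n+1$ LO calls, apart from an overhead that is paid only once. Hence a feasible Newton method can keep its local order with a bounded number of calls per iteration. For exact projections by deterministic procedures, the worst-case cost has order $m^3$ for mixed-binary polytopes in fixed dimension $n\ge2$. For general semialgebraic bodies of fixed, sufficiently large description size, it has order $\omega^{-1}$ up to a logarithm when the bound $\omega$ is known. We have not determined the optimal dependence of the overhead on $n$ and $s$. It also remains open for which classes the predictors can be implemented efficiently, or made stable under errors in the oracle.

\end{document}
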